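# Fundamental Limitations on Transformers That Read Documents Word by Word

Claude

*Autonomous unpublished manuscript*

## Abstract

Alman and Yu showed that document similarity conditionally requires quadratic time, and gave one-layer transformer constructions for it. Their constructions receive each document as a single token, and their width grows with the vocabulary. A language model instead reads one word at a time, from left to right.

We prove unconditionally that their positive result does not extend to this setting. To decide similarity among $n$ documents over a vocabulary of $\ell$ words, a decoder-only transformer with $L$ layers needs width $\min(n,\ell)^{\Omega(1/L^2)}/L$, even to succeed with probability $2/3$. For $\ell=n$ and polylogarithmic width, it therefore needs $\Omega(\sqrt{\log n/\log\log n})$ layers. The best earlier bound we know for an explicit task in this model was of order $\log\log n$. Three layers solve our hard instances if attention is bidirectional, or if the last document is moved to the front. For logarithmic vocabularies, we show that Orthogonal Vectors takes exactly three decoder layers.

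## 1 Introduction

Attention [VSP+17] takes time quadratic in the input length, and many architectures have been designed to avoid this cost. Alman and Yu [AY25] identified a task for which the cost appears necessary. Assuming the Orthogonal Vectors conjecture, no truly subquadratic algorithm finds the most or least similar pair among $n$ documents. They complemented this with constructions that use one attention unit of embedding dimension $\ell+1$, where $\ell$ is the vocabulary size.

The two halves of this separation apply to different inputs. The hardness result covers a model that is handed the documents as text, whatever its width, as Alman and Yu point out. The constructions assume that each document has already been packed into one token. It is natural to ask whether a transformer can solve the problem from text, particularly when a document does not fit in one hidden state.

In this paper, we prove that a narrow decoder-only transformer of constant depth cannot. Running time is not the obstacle, since our hard instances can be solved in linear time. The obstacle is that the model must fix what it stores about each word before it sees the words that follow.

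### 1.1 Document Similarity on Text

**Tokenization.** A document is a nonempty subset of a vocabulary $[\ell]$. The input lists the documents one after another, with one token per word. We help the model by sorting each document, tagging each word with the index of its document, and flagging the last word of each document.

**Depth and width.** The depth $L$ is the number of layers. The width $B$ is the number of bits that a token stores, or receives through attention, in one layer. A softmax transformer with $H$ heads, dimension $d$ and precision $p$ has $B=O(Hdp^2)$. A model is *causal*, or decoder-only, if tokens cannot see later tokens.

**Problem Statement.** We study the three decision problems of [AY25]. The problem $\mathsf{OV}_{n,\ell}$ asks whether two of the documents are disjoint. The problems $\mathsf{MSD}_{n,\ell,t}$ and $\mathsf{LSD}_{n,\ell,t}$ ask whether two have cosine similarity at least $t$, or at most $t$, respectively.

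### 1.2 Main Results

**Main Results: Limitations for long documents.** Our main theorem applies at every depth. It allows arbitrary MLPs, arbitrary positional encodings, and any mixture of attention and recurrent layers.

**Theorem 1.1.** *For every $t\in(0,1)$ there is a constant $C$ such that the following holds whenever $L\ge1$, $B\ge2$ and*
$$\min(n,\ell)\ \ge\ (LB)^{CL^2}.$$
*Each of $\mathsf{OV}_{n,\ell}$, $\mathsf{MSD}_{n,\ell,t}$ and $\mathsf{LSD}_{n,\ell,t}$ has an input distribution on which every causal model of depth $L$ and width $B$ is correct with probability at most $\frac12+B^{-3}$. On these inputs, only a pair that includes the last document can meet the threshold.*

For example, [AY25] prove hardness of $\mathsf{MSD}$ at $\ell=n^{c/\log\log n}$. In that regime, a causal transformer of polylogarithmic width needs $\Omega(\sqrt{\log n}/\log\log n)$ layers.

**Main Results: Limitations for short documents.** Tokenization also costs depth when a document easily fits in a hidden state. The constructions of [AY25] use one bidirectional layer and accept if some position's output crosses a threshold. We call this an *OR readout*.

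**Theorem 1.2.**

1. *One bidirectional attention layer with an OR readout needs width $\Omega(\sqrt n)$ to solve $\mathsf{OV}_{n,10}$. Width $O(\sqrt n\log^2n)$ suffices.*
2. *Two causal attention layers that answer at the last token need width $\Omega(\sqrt{n/\log n})$ to solve $\mathsf{OV}_{n,\ell}$ when $\ell\ge2\lceil\log n\rceil+4$.*

**Main Results: Representational strength.** Theorem 1.1 needs both the width restriction and causality.

**Theorem 1.3.** *For each of the three problems, the following hold for softmax transformers with $O(1)$ heads and precision $O(\log(n\ell))$.*

1. *Three causal layers of dimension $O(\ell)$ solve the problem. With an OR readout, two suffice.*
2. *If only pairs that include the last document count, three bidirectional layers of dimension $O(1)$ suffice. So do three causal layers of dimension $O(1)$, if that document is moved to the front.*

Thus, for $\ell=c\log n$ with $c\geq3$, three causal attention layers are necessary and sufficient for $\mathsf{OV}$ at polylogarithmic width.

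We do not have an upper bound matching Theorem 1.1, and the true depth needed for long documents may be much larger. The theorem also does not exclude long chains of thought.

### 1.3 Related Work

**Lower bounds for one layer.** Sanford, Hsu and Telgarsky [SHT23, SHT24] and Peng, Narayanan and Papadimitriou [PNP24] bound one-layer transformers by letting players exchange partial attention sums. We use the same simulation. Their bounds concern the output at a prescribed position. An OR readout lets the positions share the work, which is why the answer in Theorem 1.2(1) is $\sqrt n$. Theorem 1.2(2) uses the richness method of Miltersen, Nisan, Safra and Wigderson [MNSW98].

**Lower bounds for many layers.** The closest work is by Chen, Peng and Wu [CPW24]. For a function composition task on $N$ tokens, they prove that an $L$-layer decoder needs $Hdp\ge N^{2^{-4L}}$. They also note that an encoder solves their task with $O(\log L)$ layers.

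We take three ideas from them: pointers lead to earlier and larger tables, the last token supplies part of every address, and one studies product families of inputs with identical transcripts. Their theorem, with a reduction like ours, would already exclude constant depth at polylogarithmic width. Our proof improves the exponent from $2^{-O(L)}$ to $\Omega(1/L^2)$ and holds on average. It also separates decoders of growing depth from encoders of depth three.

**Communication complexity.** Pointer jumping on trees was studied by Viola and Wigderson [VW09], among others. Our comparison between the number of messages and the number of entries they must determine goes back to simultaneous-message lower bounds [PRS97, BGKL03]. Taking conditionally independent copies is a standard device in information theory [ZY98].

**Document order and running time.** Arora et al. [ATS+24] use set disjointness to show that input order matters for recurrent models. Theorems 1.1 and 1.3(2) show that it also matters for full causal attention. Saha, Xu, Ye and Yu [SXYY26] study the time needed to evaluate multi-layer transformers, whereas our bounds concern what they can represent.

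## 2 Preliminaries

**Notation.** Logarithms are base two. We write $\mathsf H$ for entropy, $I$ for mutual information, and $\Delta$ for total variation distance. The symbol $U$ denotes the uniform distribution on the set under discussion. We abbreviate $(Z_j,\dots,Z_k)$ by $Z_{\ge j}$, and define $Z_{>j}$ similarly.

### 2.1 The Transformer Architecture

Each position $i\in[N]$ holds a state $h_i\in\{0,1\}^B$. Its initial state is an arbitrary function of its position and token.

**Definition 2.1 (layers).** An *attention layer* has a set of at most $2^B$ summaries, with a commutative and associative operation $\oplus$. It computes
$$h_i'=\varphi_i\Big(h_i,\ \bigoplus_j\psi_{ij}(h_i,h_j)\Big),$$
where $\varphi_i$ and $\psi_{ij}$ are arbitrary maps. The sum is over $j\le i$ in a *causal* layer and over all $j$ in a *bidirectional* layer. A *recurrent layer* computes $h_i'=\varphi_i(h_i,h_{i-1}')$, with $h_0'$ fixed.

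**Definition 2.2 (models).** A *causal model* of depth $L$ and width $B$ is a sequence of $L$ causal attention or recurrent layers. Unless we specify otherwise, a model's answer is a function of the final state of the last position. With an *OR readout*, every position computes a bit from its final state, and the answer is the OR of these bits. All maps may depend on $N$ and on the number of documents.

Softmax attention fits Definition 2.1 under the following arithmetic, with $p\ge\log N$. Values are $p$-bit fixed-point numbers. Each unnormalized attention weight is rounded to a $p$-bit mantissa and a $p$-bit exponent. Weights whose exponent is more than $p$ below the largest are dropped, and the rest are added exactly.

For each head, a summary records the largest exponent $e$. For each of $e-p,\dots,e$, it also records the sum of the mantissas and the sum of the mantissa-weighted values with that exponent. These summaries merge commutatively and associatively, giving $B=O(Hdp^2)$.

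### 2.2 Information Theory

We use the following standard consequence of Pinsker's inequality.

**Lemma 2.3.** *Let $Z$ be a table of $e$ independent uniform entries, let $Y$ be independent of $Z$, and suppose $\mathsf H(D)\le\varepsilon e$. Let $\pi_\alpha$ be the law of the entry $Z(\alpha)$ given $(D,Y)$. Then*
$$\mathbb E\ \mathbb E_{\alpha\sim U}\,\Delta(\pi_\alpha,U)\le0.6\sqrt\varepsilon .$$

*Proof.* By independence,
$$\sum_\alpha I(Z(\alpha);D,Y)\le I(Z;D,Y)=I(Z;D\mid Y)\le\varepsilon e.$$
Pinsker's inequality and concavity of the square root give the bound $\sqrt{\varepsilon\ln2/2}$. ∎

### 2.3 Document Similarity Problems

The cosine similarity of documents $x,y\subseteq[\ell]$ is $|x\cap y|/\sqrt{|x||y|}$. A pair of documents with different indices *qualifies* if its similarity is zero for $\mathsf{OV}$, at least $t$ for $\mathsf{MSD}$, or at most $t$ for $\mathsf{LSD}$.

**Definition 2.4.** An instance consists of at most $n$ documents $x_1,x_2,\dots$. Its *text* lists, in lexicographic order, a token $(g,a,f)$ for each $a\in x_g$. The flag $f$ is $1$ exactly when $a$ is the last word of $x_g$. The task is to decide whether some pair qualifies.

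## 3 Hardness of Document Similarity on Text

### 3.1 Long Documents

We reduce from a walk down a tree, whose steps are chosen alternately by a query and by tables.

**Definition 3.1 (tree walk).** Let $k\ge2$, let $m\ge4$ be a power of four, and put $q=m^k$. An *address of level $j$* is an element of $([m]\times[q])^{j-1}\times[m]$. There are
$$e_j=m^jq^{j-1}$$
such addresses. The input consists of a query $w\in[m]^k$ and tables $Z_1,\dots,Z_k$, where $Z_j$ maps addresses of level $j$ to $[q]$. Set
$$c_j=Z_j(w_1,c_1,\dots,w_{j-1},c_{j-1},w_j).$$
The task is to decide whether $c_k$ is even.

**Definition 3.2 (cache protocol).** A *$\beta$-cache protocol* has $k$ players. Player $j$ holds a cache of $\beta e_j$ bits, which is an arbitrary function of $Z_{\ge j}$. In each round, all players simultaneously broadcast $\beta$ bits each. A broadcast may depend on the player's cache, on $w$, and on all earlier rounds. The answer is a function of $w$ and the broadcasts.

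When $\beta\ge\log q$, the players can follow the walk in $k$ rounds. Our main technical result is that one round fewer gives almost no advantage. We prove it in Appendix A.

**Theorem 3.3.** *On uniformly random tables and query, a $\beta$-cache protocol with $k-1$ rounds is correct with probability at most*
$$\frac12+k\sqrt\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{4k(\beta+\log m)}{\sqrt m}.$$

*Proof of Theorem 1.1.* Put $k=L+1$ and $\beta=kB\ge4$. Choose a power of four $m$ with $\beta^{20}\le m<4\beta^{20}$. Then $\log m\le12\beta$, so $k^2\varepsilon\le52\beta^{-6}$, and hence $k\sqrt\varepsilon\le B^{-3}$.

*The last document.* Create one *slot* for each address of each level, and one slot for the query. Give each slot its own $q$ words, one for each possible content. An input $(Z_1,\dots,Z_k,w)$ defines a document $y$ with exactly one word from each slot. Number the words so that the slots appear in the order
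$$\text{level }k,\quad\text{level }k-1,\quad\dots,\quad\text{level }1,\quad\text{query}.$$

A *path* is any sequence $(w_1,c_1,\dots,w_k,c_k)\in([m]\times[q])^k$. It specifies $k+1$ words: the word $(w_1,\dots,w_k)$ of the query slot and, for each $j$, the word $c_j$ of the slot $(w_1,c_1,\dots,w_j)$. Different paths specify different sets of words. Exactly one path, the true walk, has all its words in $y$.

There are $P=m^{k(k+1)}$ paths and at most $2P$ slot words. Put $W=\lceil3P/(t(1-t))\rceil$.

*The other documents.* Before $y$, place one document for each path with $c_k$ even. These documents do not depend on the input.

- For $\mathsf{OV}$, a path's document contains all words of its $k+1$ slots except the specified ones. It also contains one word that is shared by all path documents and absent from $y$. Path documents intersect each other, and a path document is disjoint from $y$ exactly when its path is the true walk.

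- For $\mathsf{LSD}$, start with the $\mathsf{OV}$ instance. Add $\lfloor tW\rfloor$ common words to all documents, including $y$. Then pad each document to length $W$ with words of its own. A pair now has similarity at most $t$ exactly when it was disjoint before.

- For $\mathsf{MSD}$, a path's document contains its $k+1$ specified words. Every pair shares at most $k$ words, except for $y$ and the document of the true walk, if that document is present. Add $\lceil tW\rceil-k-1$ common words to all documents, and pad to length $W$ as before. A pair now has similarity at least $t$ exactly when it shared $k+1$ words before.

The padding is possible because the original documents have at most $3P\le(1-t)W$ words, and $tW\ge k+1$. Number all additional words before the slot words.

In each case, a pair qualifies exactly when the true $c_k$ is even, and that pair includes $y$. There are at most $P$ documents and $O_t(P^2)$ words. Both quantities are at most $(LB)^{CL^2}$ for a suitable $C$. The text consists of a fixed prefix, then $Z_k,\dots,Z_1$ with one token per entry, and finally one token for $w$.

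*The simulation.* Given a causal model, let the cache of player $j$ be the states of the $e_j$ tokens of $Z_j$ at layers $0,\dots,L$. This takes $\beta e_j$ bits. By causality, it depends only on $Z_{\ge j}$.

We maintain that after round $r$, everyone knows the state of the last token at layer $r$. This holds for $r=0$, because $w$ is public. For an attention layer, each player broadcasts the $\oplus$-sum of its tokens' contributions to the last token. The contributions of the fixed prefix and of the last token itself are already public, so everyone can compute the new state. For a recurrent layer, player $1$ broadcasts the new state of the second-to-last token.

This is a $\beta$-cache protocol with $L=k-1$ rounds. Theorem 3.3 completes the proof. ∎

**Remark 3.4.** The proof gives the following extensions.

- The states of all tokens except the last may be computed by any causal procedure, however expensive, that stores $(L+1)B$ bits per token.
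- If a fixed question of $T$ tokens follows the text, the theorem holds with $(T+1)B$ in place of $B$, since their states can be computed in parallel. If the model generates $T$ tokens before answering, it holds with $(T+1)L$ in place of $L$.
- If we include documents for all paths, exactly one pair qualifies, and it determines $c_k$. The bound therefore also applies to finding the most similar pair, and to approximating the least similar pair within any factor.

### 3.2 Short Documents

Arrange $2b$ words in $b$ consecutive pairs. A string in $\{0,1\}^b$ then represents a document with one word from each pair. Two such documents are disjoint exactly when their strings are complementary.

*Proof of the lower bound in Theorem 1.2(1).* We may assume $n=2s$. For $X,X'\in\{0,1\}^s$ and $r,r'\in[s]$, take the documents
$$\big(0,\ X_g,\ \mathbf 1[g=r],\ 0,\ 0\big)\quad\text{and}\quad\big(1,\ 0,\ 0,\ X'_g,\ \mathbf 1[g=r']\big),\qquad g\in[s].$$
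A disjoint pair exists exactly when $X_r=X'_{r'}=1$.

Fix one of the $5n$ positions, say $i$. At most two different tokens can occupy it. Let $F(X)$ record, for each of them, the sum of the contributions to position $i$ from the tokens that encode $X$. If position $i$ itself encodes a bit of $X$, record that bit too. Then $F(X)$ has at most $2B+1$ bits, and the output at $i$ depends on $X$ only through $F(X)$.

Call $g$ *frozen* at $X$ if every $\tilde X$ with $F(\tilde X)=F(X)$ has $\tilde X_g=1$. A fiber of $F$ with $f$ frozen coordinates has density at most $2^{-f}$. So, for uniform $X$, the expected number of frozen coordinates is at most $\mathsf H(F(X))\le2B+1$.

Choose $(X,r)$ uniformly subject to $X_r=1$, and choose $(X',r')$ independently in the same way. The index $r$ is frozen with probability at most $2(2B+1)/s$. If it is not frozen, position $i$ has the same output as on some no-instance, so it outputs $0$. The same reasoning applies to $(X',r')$.

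Hence position $i$ outputs $1$ with probability at most $(4(2B+1)/n)^2$. Some position must output $1$, so $80(2B+1)^2\ge n$. ∎

*Proof of Theorem 1.2(2).* Put $b=\lceil\log n\rceil+2$ and $s=18bB$. Suppose for contradiction that $19bB^2\le n$. Give the cells of $[B]\times[s]$ distinct labels $\lambda(g,c)\in\{0,1\}^{b-2}$.

Alice holds $X\in\{0,1\}^{B\times s}$ with $s/2$ ones in each row. She writes the document $(\lambda(g,c),X_{g,c},0)$ for each cell. Bob holds $Y\in[s]^B$, and appends the document $(\overline{\lambda(g,Y_g)},0,1)$ for each row $g$, where the bar denotes complement. There are $B(s+1)\le n$ documents. A disjoint pair exists exactly when $X_{g,Y_g}=1$ for some $g$.

They simulate the transformer with three messages.

1. Alice sends her first-layer summary for each of Bob's $bB$ positions and each of its at most two possible tokens. This takes at most $2bB^2$ bits.
2. Bob computes all his first-layer states and sends the last one.
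3. Alice sends her second-layer summary for that state, after which Bob knows the answer.

For each $X$, there are $(s/2)^B$ choices of $Y$ that give a no-instance. Bob sends only $B$ bits, so at least $(s/4)^B$ of them share one transcript. Assign that transcript to $X$. Some transcript is assigned to a set $\mathcal X$ containing at least a $2^{-4bB^2}$ fraction of all $X$.

Let $\mathcal Y$ be the set of Bob's inputs that are consistent with this transcript and make him answer no. Then $|\mathcal Y|\ge(s/4)^B$, and every pair in $\mathcal X\times\mathcal Y$ is a no-instance. By the AM–GM inequality, the members of $\mathcal Y$ together use at least $Bs/4$ cells. Every $X\in\mathcal X$ vanishes on these cells, so $\mathcal X$ has density at most $2^{-Bs/4}$. Since $Bs/4>4bB^2$, this is a contradiction. ∎

## 4 Representational Strength of Transformers

As in [AY25], MLPs may compute arbitrary functions, and we apply them to one token at a time. All scores below are multiplied by a sufficiently large polynomial in $n\ell$. With precision $O(\log(n\ell))$, rounding errors and the weights of tokens with lower scores are then smaller than any required inverse polynomial.

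We write $(g,a,f)$ for the querying token and $(g',a',f')$ for the token it attends to. Note that $(g-g')^2$ is an inner product of three-dimensional vectors.

*Proof of Theorem 1.3(1).* The first layer uses the score $-(g-g')^2$ and the one-hot encoding of $a'$ as its value. The last token of each document receives the average of that document's word vectors, from which it recovers $x_g$.

Squared similarities are rationals with denominator at most $\ell^2$. Distinct similarities therefore differ by at least $\ell^{-4}/2$. Choose $\theta$ that separates the qualifying similarities from the others with margin $\eta=\ell^{-4}/4$. Let $\sigma(x,y)=\pm(\cos(x,y)-\theta)$, with the sign chosen to make $\sigma$ positive on qualifying pairs.

The second layer adapts the comparison step of [AY25]. It uses the value $g'$ and the score
$$f'\,(g-g')^2\,\sigma(x_g,x_{g'})-(1-f'),$$
which has embedding dimension $O(\ell)$. The last token of document $g$ gives score $0$ to itself. It gives score at least $\eta$ to the last token of any earlier document that qualifies with $x_g$, and at most $-\eta$ to every other visible token. Its output is thus at most $g-3/4$ if such a document exists, and at least $g-1/4$ otherwise.

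The MLP turns this into a bit, and all unflagged tokens output $0$. An OR readout finishes the computation. Alternatively, a third layer averages the bits at the last token. ∎

*Proof of Theorem 1.3(2).* Let $g^*$ be the index of the distinguished document. In both settings, every token outside $x_{g^*}$ sees all of $x_{g^*}$.

In the first layer, one head uses the score $-2(a-a')^2-\mathbf 1[g'\ne g^*]$ and the value $\mathbf 1[g'=g^*]$. This tells each token whether its word lies in $x_{g^*}$. A second head averages the same value uniformly, which reveals $|x_{g^*}|$.

In the second layer, the last token of each other document averages the membership bits and the flags over its own document. It obtains $|x_g\cap x_{g^*}|/|x_g|$ and $1/|x_g|$, so it can decide whether the pair qualifies. The third layer averages these decisions. ∎

*Proof of the upper bound in Theorem 1.2(1).* Suppose there are $n'\le n$ documents. Split them evenly into $\lfloor\sqrt{n'}\rfloor$ groups. Assign each pair of groups, including each group with itself, to the last token of a different document.

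That token uses one head for each of the $O(\sqrt n)$ documents in its two groups. The head for document $g_0$ uses the score $-(g_0-g')^2$ and one-hot values, so it recovers $x_{g_0}$. The MLP then checks all pairs of recovered documents. The width is $O(\sqrt n\log^2n)$. ∎

## A Proof of Theorem 3.3

We replace the tables, one level at a time, by lists of copies, and run the protocol on every combination of copies and every query. The copies are chosen so that the transcripts of all these runs together have little entropy. At the same time, the runs visit the entries of the next table almost uniformly. At the last level, a short record would therefore have to predict many independent bits.

Let $Z_1,\dots,Z_k$ be independent uniform tables, and put
$$K=q\sqrt m.$$
This is large enough for $K$ samples to cover $[q]$ evenly. It is also much smaller than the growth rate $e_{j+1}/e_j=mq$ of the tables.

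**The construction.** For $j=1,\dots,k$, suppose that we have defined a list $Z_i^1,\dots,Z_i^K$ of level-$i$ tables for each $i<j$. A *stage-$j$ run* is indexed by $u\in[K]^{j-1}$ and $w\in[m]^k$. It is the execution of the protocol on the query $w$ and the tables
$$\big(Z_1^{u_1},\dots,Z_{j-1}^{u_{j-1}},Z_j,\dots,Z_k\big).$$
The *record* $D_j$ consists of the lists for all $i<j$, together with the first $j-1$ rounds of every stage-$j$ run. In particular, $D_1$ is empty.

If $j<k$, draw $Z_j^1,\dots,Z_j^K$ independently from the conditional law of $Z_j$ given $(D_j,Z_{>j})$. This defines the next list.

**Lemma A.1.**

1. *For every fixed $u$, the tables of a stage-$j$ run are independent and uniform.*
2. *With probability one, the stage-$(j+1)$ run indexed by $(u_1,\dots,u_j,w)$ has the same first $j-1$ rounds as the stage-$j$ run indexed by $(u_1,\dots,u_{j-1},w)$.*

*Proof.* For every $u_j$, the triples $(D_j,Z_j^{u_j},Z_{>j})$ and $(D_j,Z_j,Z_{>j})$ have the same law. Since $D_j$ contains the earlier lists, the first claim follows by induction.

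In the second triple, running the protocol on the listed tables together with $(Z_j,Z_{>j})$ always reproduces the transcripts in $D_j$. By equality of laws, this remains true almost surely with $Z_j^{u_j}$ in place of $Z_j$. This is the second claim. ∎

**Lemma A.2.** *For every $j\le k$, we have $\mathsf H(D_j)\le\varepsilon e_j$.*

*Proof.* The claim is trivial for $j=1$. We show that $D_{j+1}$ is determined by $D_j$ and the following three items.

*(a) The new list.* Its length in bits is
$$Ke_j\log q=e_{j+1}\cdot\frac{k\log m}{\sqrt m}.$$

*(b) The caches of players $1,\dots,j$ in all stage-$(j+1)$ runs.* The cache of player $i$ does not depend on $w$ or on the tables of levels below $i$. It therefore suffices to list it once for each $(u_i,\dots,u_j)$. The total length is
$$\sum_{i\le j}\beta e_iK^{j+1-i}=\beta e_{j+1}\sum_{i\le j}m^{-(j+1-i)/2}\le e_{j+1}\cdot\frac{2\beta}{\sqrt m}.$$

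*(c) The round-$j$ broadcasts of players $j+1,\dots,k$ in all stage-$(j+1)$ runs.* These players' caches are the same in all runs. By Lemma A.1(2), the first $j-1$ rounds do not depend on $u_j$, so neither do these broadcasts. It therefore suffices to list them once for each $(u_1,\dots,u_{j-1},w)$. Since $m^k=q$, the total length is at most
$$k\beta\,K^{j-1}m^k=k\beta\,q^jm^{(j-1)/2}\le e_{j+1}\cdot\frac{k\beta}{\sqrt m}.$$

By Lemma A.1(2), $D_j$ supplies the first $j-1$ rounds of every stage-$(j+1)$ run. Item (b) then determines the round-$j$ broadcasts of players $1,\dots,j$, and item (c) supplies the others. Together with (a), this determines $D_{j+1}$.

The three items have total length at most $\varepsilon e_{j+1}/2$. Since $e_j\le e_{j+1}/2$, we conclude that
$$\mathsf H(D_{j+1})\le\varepsilon e_j+\varepsilon e_{j+1}/2\le\varepsilon e_{j+1}.\qquad∎$$

Let $\pi_{j,\alpha}$ be the law of $Z_j(\alpha)$ given $(D_j,Z_{>j})$. Lemmas 2.3 and A.2 give
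$$\mathbb E\ \mathbb E_{\alpha\sim U}\,\Delta(\pi_{j,\alpha},U)\le0.6\sqrt\varepsilon.\tag{1}$$

Let $\mu_j$ be the distribution of the level-$j$ address visited by a stage-$j$ run, when the lists are fixed and $(u,w)$ is uniform. This distribution is determined by $D_j$.

**Lemma A.3.** *For every $j\le k$, we have $\mathbb E\,\Delta(\mu_j,U)\le(j-1)\sqrt\varepsilon$.*

*Proof.* The distribution $\mu_1$ is uniform. For $j<k$, let $\nu_\alpha$ be the empirical distribution of $Z_j^1(\alpha),\dots,Z_j^K(\alpha)$. The indices $u_j$ and $w_{j+1}$ are independent of the level-$j$ address, so
$$\mu_{j+1}(\alpha,c,b)=\mu_j(\alpha)\,\nu_\alpha(c)\cdot\frac1m .$$
Replacing first $\mu_j$, and then each $\nu_\alpha$, by the uniform distribution gives
$$\Delta(\mu_{j+1},U)\le\Delta(\mu_j,U)+\mathbb E_{\alpha\sim U}\,\Delta(\nu_\alpha,U).$$

Given $(D_j,Z_{>j})$, the distribution $\nu_\alpha$ is formed from $K$ independent samples of $\pi_{j,\alpha}$. By Cauchy–Schwarz, the conditional expectation of $\Delta(\nu_\alpha,\pi_{j,\alpha})$ is at most
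$$\frac12\sum_{c\in[q]}\sqrt{\frac{\pi_{j,\alpha}(c)}K}\le\frac12\sqrt{\frac qK}=\frac{m^{-1/4}}2\le0.4\sqrt\varepsilon .$$
Together with (1), this shows that each level adds at most $\sqrt\varepsilon$ to the expected distance. ∎

*Proof of Theorem 3.3.* Choose a stage-$k$ run by picking $(u,w)$ uniformly and independently of everything else. By Lemma A.1(1), its input is uniform. Its probability of being correct is therefore the success probability of the protocol.

The protocol has $k-1$ rounds, so $(D_k,u,w)$ determines both its answer and the final address $\alpha$. Given these variables, $Z_k(\alpha)$ has law $\pi_{k,\alpha}$. Since $q$ is even, the answer is correct with conditional probability at most $\frac12+\Delta(\pi_{k,\alpha},U)$.

Given $D_k$, the address $\alpha$ has law $\mu_k$. By (1) and Lemma A.3, the success probability is at most
$$\frac12+\mathbb E\ \mathbb E_{\alpha\sim U}\,\Delta(\pi_{k,\alpha},U)+\mathbb E\,\Delta(\mu_k,U)\ \le\ \frac12+k\sqrt\varepsilon.\qquad∎$$
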